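# A Converse to the d-Separation Theorem for Strong Extensions of Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper turns the d-separation theorem for strong extensions of credal networks into a two-sided result. The networks have finitely-valued variables and separately specified, finitely generated local credal sets with positive probabilities. Suppose that every non-root variable is *nondegenerate*; this holds, for instance, when its local credal sets have nonempty interior. Then d-separation is equivalent to strong independence, that is, to stochastic independence at every extreme point of the strong extension. No parameter values are excluded. If only some variables are nondegenerate, the strong independence relations lie between the d-separation relations of two graphs, and both bounds can be attained. For Walley's concept of independence, the equivalence holds in all nondegenerate networks on a graph exactly when every component of the graph is a chain of cliques glued at single nodes. Adjacent variables are never independent in Walley's sense in a nondegenerate network. The irrelevance relations that can hold in such networks are characterized for polytrees and for two classes of queries on arbitrary graphs.

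*Key words:* Credal networks; Strong extensions; Graphical d-separation relations; Faithfulness; Strong independence; Irrelevance relations.

## 1 Introduction

The graph of a credal network is meant to summarize a large collection of independence relations. Cozman [4, Theorem 11] proved that the summary is correct for strong extensions: if all combinations of variables have positive lower probability, then d-separation implies independence. That theorem says nothing about variables that are *not* d-separated.

For standard Bayesian networks there is a good reason for this silence. Probability values can cancel, so d-connected variables may be independent. One can only say that such *unfaithful* networks are exceptional [2,10].

The main contribution of this article is to show that a mild form of imprecision removes the exceptions. Under the same positivity assumption, every strong extension satisfies

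$$\text{d-separation in } G\ \Longrightarrow\ \text{strong independence}\ \Longrightarrow\ \text{d-separation in } G^\circ .$$

Here $G$ is the graph of the network, and $G^\circ$ keeps only the arcs that enter nondegenerate variables. A binary variable is nondegenerate when none of its probability intervals is a single point. If all non-root variables are nondegenerate, then $G^\circ=G$ and the three statements are equivalent, however narrow the intervals are and wherever they are placed. The proof also bounds the dependence found at some extreme point, using only the neighborhood of one connecting trail.

Strong independence implies Walley's independence, so the first implication contains Cozman's theorem. The second implication is false in general for Walley's concept. This article determines exactly the graphs on which the converse holds for that concept in all nondegenerate networks. On other graphs, it identifies dependences that no choice of numbers can hide.

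## 2 Article roadmap

Section 3 fixes definitions and assumptions, and Section 4 reviews earlier work. Section 5 contains the main theorem and its quantitative form. Section 6 deals with Walley's irrelevance and independence. Section 7 lists the questions that remain open. Proofs are collected in Appendix A.

## 3 Terminology and notation roadmap

Variables are identified with the nodes of a directed acyclic graph $G$. Each has finitely many values, and at least two. Bold letters denote collections of variables; $\mathbf X,\mathbf Y,\mathbf Z$ are always disjoint, and only $\mathbf Z$ may be empty. The parents and the proper descendants of $V$ are $\mathrm{pa}(V)$ and $\mathrm{de}(V)$. A collection is *ancestral* if it contains the parents of each of its members.

A *trail* is a path without repeated nodes that may traverse arcs in either direction. An interior node of a trail is a *collider* if both of its arcs enter it, and a *fork* if both leave it. A trail is *active* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and each collider is in $\mathbf Z$ or has a descendant in $\mathbf Z$. The collections $\mathbf X$ and $\mathbf Y$ are *d-separated* by $\mathbf Z$ if no active trail joins them, and *d-connected* otherwise.

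A credal network gives a polytope $K(V|\pi)$ of densities for each variable $V$ and each value $\pi$ of $\mathrm{pa}(V)$. A *selection* $\theta$ picks a *row* $\theta_V(\cdot|\pi)\in K(V|\pi)$ for each $V$ and $\pi$, with no constraints linking different rows. The rows of $V$ form its *table*. A *vertex selection* picks only vertices. For a configuration $\omega$ of all variables, write $\theta_V(\omega)=\theta_V(\omega_V|\omega_{\mathrm{pa}(V)})$ and

$$P_\theta(\omega)=\prod_V\theta_V(\omega).$$

The *strong extension* $K$ is the convex hull of the measures $P_\theta$. Conditional credal sets are obtained by applying Bayes rule to each measure in $K$.

Except in Example 8, every network in this article satisfies the positivity assumption of [4]. Equivalently, there is a number $\eta>0$ such that all entries of all densities in the local credal sets are at least $\eta$.

**Definition 1** (Walley [15]). $\mathbf Y$ is *irrelevant* to $\mathbf X$ given $\mathbf Z$ if $K(\mathbf X|\mathbf y,\mathbf z)=K(\mathbf X|\mathbf z)$ for all $\mathbf y,\mathbf z$. Otherwise it is *relevant*. The collections $\mathbf X$ and $\mathbf Y$ are *independent* given $\mathbf Z$ if each is irrelevant to the other given $\mathbf Z$.

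**Definition 2** (see [9]). $\mathbf X$ and $\mathbf Y$ are *strongly independent* given $\mathbf Z$ if they are stochastically independent given $\mathbf Z$ at every extreme point of the joint credal set $K$.

Definition 2 refers to the joint credal set over all variables. This is the property used in the proofs of [4, Theorem 11] and [5, Theorem 2]. Some authors use the same name for the corresponding property of the marginal set $K(\mathbf X,\mathbf Y|\mathbf z)$; Section 6.1 shows that the distinction matters.

The following description of the extreme points is well known.

**Lemma 3.** *The map $\theta\mapsto P_\theta$ is a bijection between the vertex selections and the extreme points of the strong extension.*

## 4 Graphical models and faithfulness

In a Bayesian network, d-separation implies stochastic independence, and no further independence follows from the graph alone [7]. A measure is *faithful* to a graph if its independence relations are exactly the d-separation relations. Meek [10] proved that, for any graph and any finite sets of values, Lebesgue-almost every choice of tables is faithful. Boeken, Forré and Mooij [2] extend this typicality to nonparametric models and exponential families. Uhler et al. [14] show that nearly unfaithful Gaussian networks can nevertheless be common.

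For credal networks, research has concentrated on the direction from separation to independence. Besides [4,5], Bronevich and Rozenberg [3] prove that d-separation is preserved in the strong extension and in what they call the main natural extension. Asymmetric criteria have been developed for models based on irrelevance [6,11]. In the other direction, Cozman [5] observes that d-separation is complete because Bayesian networks are credal networks. This supplies *some* network with a dependence for each d-connection. I am not aware of an earlier converse that applies to every nondegenerate network.

Meek's theorem does not yield such a converse. It provides faithful tables in the interior of full-dimensional local sets, but strong independence concerns finitely many extreme points, which may all be exceptional. Linear interpolation does not help either: an independence constraint is quadratic in each row, while an interval has only two endpoints.

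Several ideas are borrowed below. The reduction of a d-connection to a tree comes from the completeness proofs for d-separation [7; 10, Lemma 9]. Writing a covariance with two copies of a model is a classical device [8]. The counting argument in Theorem 10(b) is of Schwartz–Zippel type [12]. The use of optimizing measures in Section 6 is in the spirit of Seidenfeld and Wasserman's analysis of dilation [13].

## 5 Strong extensions: Strong independence

### 5.1 Nondegenerate variables

The required imprecision is the possibility of contaminating each row so that one fixed value becomes less likely.

**Definition 4.** Let $\epsilon\in(0,1]$. A variable $V$ is *$\epsilon$-nondegenerate* if it has a value $a_V$ with the following property. For each $\pi$ there are densities $r_{V,\pi}$ and $q_{V,\pi}$ such that

$$q_{V,\pi}(a_V)=0,\qquad r_{V,\pi}\in K(V|\pi),\qquad (1-\epsilon)r_{V,\pi}+\epsilon q_{V,\pi}\in K(V|\pi).$$

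A variable is *nondegenerate* if this holds for some $\epsilon$. A network is *nondegenerate* if all its non-root variables are.

The density $q_{V,\pi}$ need not belong to the local credal set. By convexity, $\epsilon$ can always be decreased. By positivity, no local set of a nondegenerate variable is a singleton.

**Example 5.** A variable is nondegenerate if all its local sets have nonempty interior in the probability simplex: take $r_{V,\pi}$ interior and $\epsilon$ small. A binary variable is therefore nondegenerate exactly when none of its intervals is a point. Full dimension is not necessary, as a segment in each row, pointing toward a density that vanishes at $a_V$, is enough.

### 5.2 A two-sided theorem

Let $G^\circ$ be obtained from $G$ by deleting every arc that enters a variable that is not nondegenerate.

**Theorem 6.** *Consider the strong extension of a credal network that satisfies the positivity assumption.*

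*(a) If $\mathbf X$ and $\mathbf Y$ are d-separated by $\mathbf Z$ in $G$, then they are strongly independent, and hence independent, given $\mathbf Z$.*

*(b) If $\mathbf X$ and $\mathbf Y$ are strongly independent given $\mathbf Z$, then they are d-separated by $\mathbf Z$ in $G^\circ$.*

*(c) Both bounds are tight. Fix the graph, the sets of values, and the set of nondegenerate variables. In one such network the strong independence relations are exactly the d-separations of $G$. In another they are exactly the d-separations of $G^\circ$.*

Part (a) is Cozman's theorem; part (b) is the new result.

**Corollary 7.** *In every nondegenerate credal network that satisfies the positivity assumption, the following are equivalent:*

1. *$\mathbf X$ and $\mathbf Y$ are d-separated by $\mathbf Z$.*
2. *They are strongly independent given $\mathbf Z$ in the strong extension.*
3. *They are independent given $\mathbf Z$, in Walley's sense, in every nonempty face of the strong extension.*

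The third statement has a behavioral reading. A face is what remains of the credal set when a decision-maker declares that some expectation equals its lower bound. Thus the d-separations are exactly the independence relations that survive every such declaration.

**Example 8.** Positivity cannot be dropped from Theorem 6(b). If every local set is the whole simplex, all extreme points of the strong extension are point masses. Every strong independence relation then holds, whatever the graph.

### 5.3 The amount of dependence

Theorem 6(b) follows from a quantitative statement, which needs a normal form for d-connections.

**Lemma 9.** *If variables $X$ and $Y$ are d-connected given $\mathbf Z$ in a directed acyclic graph, then the graph contains an active trail between them and, for each collider, a directed path (its* tail*) from the collider to $\mathbf Z$, such that:*

- *only the last node of each tail is in $\mathbf Z$;*
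- *the tails are pairwise disjoint, and each meets the trail only at its collider.*

The tail of a collider in $\mathbf Z$ is a single node. The union $T$ of the trail and the tails is called a *connecting tree*. A node of $T$ is a *receiver* if an arc of $T$ enters it, and a *source* otherwise.

**Theorem 10.** *Let $T$ be a connecting tree for $X$ and $Y$ given $\mathbf Z$ in a credal network whose local probabilities are at least $\eta>0$. Suppose that $T$ has $m$ receivers, all $\epsilon$-nondegenerate. Let $N$ be the number of variables that are in $T$ or have a parent in $T$. Then there are values $x,y,\mathbf z$ for which the following statements hold.*

*(a) However vertices are fixed for the rows of the non-receivers, some choice of vertices for the receivers gives*

$$\big|P_\theta(x,y|\mathbf z)-P_\theta(x|\mathbf z)P_\theta(y|\mathbf z)\big|\ \ge\ (\epsilon/2)^{2m}\,\eta^{2N}. \tag{1}$$

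*(b) If every local set of a receiver has at most $k$ vertices, then the left side of (1) is nonzero at a fraction at least $k^{-2m}$ of the extreme points of the strong extension.*

The rest of the network may be arbitrarily large, and may contain precise tables designed to cancel the dependence along $T$.

The exponent of $\epsilon$ is optimal up to a factor of two. To see this, take a binary Markov chain with $m$ arcs in which every interval is $[(1-\epsilon)/2,(1+\epsilon)/2]$, with $\epsilon\le1/2$. The covariance between the indicators of its two ends is at most $\epsilon^m/4$ in absolute value at every extreme point.

## 6 Strong extensions: Irrelevance and independence

Walley's concepts compare marginal credal sets, so they can miss dependences that are present at extreme points of the joint set. This section describes how this happens and when it cannot happen.

### 6.1 Hidden connections

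Call a network *constant* if $K(V|\pi)$ does not depend on $\pi$, for every $V$. Constant nondegenerate networks exist on every graph.

**Lemma 11.** *In the strong extension of a constant network, $\mathbf Y$ is irrelevant to $\mathbf X$ given $\mathbf Z$ whenever every directed path from $\mathbf X$ to $\mathbf Y$ meets $\mathbf Z$.*

For instance, $X$ and $Y$ are independent in a constant network on $X\leftarrow H\to Y$. In fact $K(X,Y)$ is then the convex hull of the products of densities from $K(X)$ and $K(Y)$. So Theorem 6(b) also fails for the marginal version of strong independence.

Lemma 11 suggests that only directed paths can force relevance. Even a directed path, however, can be compensated by evidence.

**Example 12.** Take binary variables with arcs $X\to H\to Y$ and $X\to M\leftarrow H$, where the superscript $c$ denotes negation. Let $p(x)$, $p(y|h)$ and $p(y|h^c)$ lie in $[0.4,0.6]$, and let

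$$\begin{aligned}
p(h|x)&\in[1/2,\,5/8], & p(h|x^c)&\in[3/8,\,1/2],\\
p(m|x,h)&\in[0.8,\,0.9], & p(m|x,h^c)&\in[0.2,\,0.5],\\
p(m|x^c,h)&\in[0.5,\,0.8], & p(m|x^c,h^c)&\in[0.1,\,0.2].
\end{aligned}$$

For positive $t,t'$ with $2/3\le t/t'\le3/2$, consider the likelihood ratio

$$\frac{p(h|x)p(m|x,h)\,t+p(h^c|x)p(m|x,h^c)\,t'}{p(h|x^c)p(m|x^c,h)\,t+p(h^c|x^c)p(m|x^c,h^c)\,t'}. \tag{2}$$

The numerator and denominator use different rows, so they can be optimized separately. Once the probabilities of $m$ are set to their upper bounds, or to their lower bounds, each of the two sums increases with the probability of $h$. The maximum and minimum of (2) are therefore

$$\frac{(9t+3t')/16}{(3t+t')/16}=3,\qquad \frac{0.4t+0.1t'}{0.4t+0.1t'}=1.$$

The intervals are invariant under simultaneous negation of $X$, $H$ and $M$, so the range for the evidence $m^c$ is $[1/3,1]$.

Observing $Y$ only changes $t$ and $t'$, which equal one when $Y$ is unobserved. Hence $Y$ is irrelevant to $X$ given $M$. Also $K(Y|\cdot)$ is $[0.4,0.6]$ whether or not $X$ is observed together with $M$. Thus $X$ and $Y$ are independent given $M$, although $X\to H\to Y$ is active.

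### 6.2 Connections that cannot be hidden

**Definition 13.** A directed path $X=V_0\to V_1\to\dots\to V_k=Y$ that avoids $\mathbf Z$ is *uncompensated* if $k=1$, or if $X\notin\mathrm{pa}(Y)$ and both of the following hold:

1. $X$ and $Y$ are d-separated by $\mathrm{pa}(Y)\cup\mathbf Z$.
2. For $0<j<k$, $X$ is d-separated from $\mathbf Z\cap\mathrm{de}(V_j)$ by $\{V_j\}\cup(\mathbf Z\setminus\mathrm{de}(V_j))$.

The second condition is trivially true for those $j$ with $\mathbf Z\cap\mathrm{de}(V_j)$ empty.

**Theorem 14.** *Consider a credal network that satisfies the positivity assumption. Suppose there is an uncompensated path $V_0\to\dots\to V_k$ from $\mathbf X$ to $\mathbf Y$ given $\mathbf Z$, and that no local set of $V_1,\dots,V_k$ is a singleton. Then $\mathbf Y$ is relevant to $\mathbf X$ given $\mathbf Z$ in the strong extension.*

In particular, in a nondegenerate network a child is relevant to its parent given any other variables. Two variables are then adjacent exactly when no conditioning set makes them independent. This has no counterpart for precise Bayesian networks.

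In several common situations, Lemma 11 and Theorem 14 together give a complete answer.

**Corollary 15.** *Suppose that $G$ is a polytree, or $\mathbf Z$ is ancestral (for example, empty), or $\mathbf X\cup\mathbf Y\cup\mathbf Z$ is ancestral. Consider the strong extensions of all nondegenerate networks on $G$ that satisfy the positivity assumption. The statement "$\mathbf Y$ is irrelevant to $\mathbf X$ given $\mathbf Z$" is*

- *true in all of them exactly when $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$;*
- *true in none of them exactly when some directed path from $\mathbf X$ to $\mathbf Y$ avoids $\mathbf Z$.*

### 6.3 Graphs on which independence equals d-separation

**Definition 16.** A graph is a *clique chain* if its nodes can be listed as $V_1,\dots,V_n$, with some of them marked as *joints*, so that $V_i\to V_j$ exactly when $i<j$ and no joint lies strictly between $V_i$ and $V_j$.

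Markov chains and complete graphs are the two extreme cases.

**Theorem 17.** *The following are equivalent for a directed acyclic graph $G$.*

1. *In the strong extension of every nondegenerate network on $G$ that satisfies the positivity assumption, Walley's independence relations are exactly the d-separation relations.*
2. *Every connected component of $G$ is a clique chain.*

*If the second statement fails, the first already fails for binary variables.*

The Markov chain in Figure 2 of [4] has no precise probability. In its strong extension, therefore, d-separation, strong independence and Walley's independence all coincide.

## 7 Conclusion

Faithfulness is an assumption for Bayesian networks. For positive nondegenerate credal networks under strong independence, it is a theorem. For Walley's independence, the same is true precisely on disjoint unions of clique chains, while adjacencies can be recovered on every graph.

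Three questions remain open. First, Definition 13 gives only a sufficient condition on general graphs; an exact criterion outside the cases of Corollary 15 is not obtained here. Second, it is not known whether Theorem 6(b) holds for non-binary variables when local sets are merely required not to be singletons. Third, the best exponent of $\epsilon$ in (1) lies between $m$ and $2m$.

## A Proofs

**PROOF (Lemma 3).** Given a selection $\theta$, choose vertices independently at random for all rows, with means equal to the rows of $\theta$. Each configuration uses one row of each table, so the expected joint measure is $P_\theta$. Hence every extreme point comes from a vertex selection.

Conversely, let $\theta$ be a vertex selection, and suppose $P_\theta=\sum_l c_lP_{\theta^l}$ with all $c_l>0$. Conditioning on $\mathrm{pa}(V)=\pi$ writes the vertex $\theta_V(\cdot|\pi)$ as a mixture of the rows $\theta^l_V(\cdot|\pi)$ with positive weights. Thus $\theta^l=\theta$ for all $l$, and $P_\theta$ is extreme. The same conditioning recovers $\theta$ from $P_\theta$.

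**PROOF (Lemma 9).** Let $d(C)$ be the length of a shortest directed path from $C$ to $\mathbf Z$. Choose an active trail that minimizes the sum of $1+d(C)$ over its colliders, and take shortest paths as tails.

Suppose the tail of $C$ meets the trail again, first at $W$. Replace the part of the trail between $C$ and $W$ by the part of the tail between them. Now $C$ is a non-collider, and $C\notin\mathbf Z$ because its tail is nontrivial. If $W$ is an interior non-collider of the new trail, it was a non-collider before, so $W\notin\mathbf Z$. If $W$ is a collider, then $d(W)<d(C)$. The new trail is active and has a smaller sum, a contradiction.

Suppose next that the tails of $C$ and $C'$ meet. Let $W$ be the first node of the former that lies on the latter. Replace the part of the trail between $C$ and $C'$ by $C\to\dots\to W\leftarrow\dots\leftarrow C'$. Again the result is an active trail with a smaller sum.

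**PROOF (Theorem 10).** The plan is to build a signed average, over vertex selections, of a multiple of the covariance. The average is designed so that all its surviving terms have the same sign.

*Step 1: Two copies of the network.* Let $\mathbf R$ be the set of receivers. For $V\in\mathbf R$, take $a_V,r_{V,\pi},q_{V,\pi}$ from Definition 4. For each source $V$, choose a value $a_V$ arbitrarily. A node $V$ of $T$ is *on* in a configuration $\omega$ if $\omega_V=a_V$, and *off* otherwise.

The nodes of $T$ in $\mathbf Z$ are the ends of the tails. Choose $\mathbf z$ so that they are all on. Put $x=a_X$ and $y=a_Y$, and let $f$ and $g$ be the indicators of these two values. From now on, all configurations agree with $\mathbf z$. Define

$$F(\theta)=\sum_{\omega,\omega'}\big(f(\omega)-f(\omega')\big)\big(g(\omega)-g(\omega')\big)\prod_V\theta_V(\omega)\theta_V(\omega').$$

Expanding the product of differences gives

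$$F(\theta)=2P_\theta(\mathbf z)^2\big(P_\theta(x,y|\mathbf z)-P_\theta(x|\mathbf z)P_\theta(y|\mathbf z)\big). \tag{A.1}$$

Fix vertex tables for all variables outside $\mathbf R$.

*Step 2: Signals.* An arc $U\to V$ of $T$ *signals* in $\omega$ when $U$ is on, with one exception. If $U$ is a source and the arc leads from $U$ along the trail toward $X$, then it signals when $U$ is off. So exactly one of the two arcs at a fork signals in any configuration.

A receiver is *triggered* when all arcs of $T$ that enter it signal. This depends only on the values of its parents. Its rows are thus divided into triggering and non-triggering rows.

*Step 3: A signed measure for each receiver.* Fix $V\in\mathbf R$ and drop it from the subscripts of $r$ and $q$. Put $r^\epsilon_\pi=(1-\epsilon)r_\pi+\epsilon q_\pi$. Both $r_\pi$ and $r^\epsilon_\pi$ are mixtures of vertices of $K(V|\pi)$.

There are therefore probability measures $\alpha^0,\alpha^1$ on the vertex choices for the triggering rows, under which row $\pi$ has mean $r_\pi$ and $r_\pi^\epsilon$ respectively. Let $\beta^0,\beta^1$ be analogous measures for the non-triggering rows. Define

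$$\sigma=\frac{\alpha^0-\alpha^1}{\epsilon},\qquad
\tau=\begin{cases}\beta^0+(\beta^1-\beta^0)/\epsilon & \text{if } V\notin\mathbf Z,\\ \beta^0 & \text{if } V\in\mathbf Z,\end{cases}
\qquad \nu_V=\sigma\times\tau .$$

The signed measure $\sigma$ has total mass zero, and it integrates a triggering row $\pi$ to $r_\pi-q_\pi$. The signed measure $\tau$ has total mass one. It integrates a non-triggering row $\pi'$ to $u_{\pi'}$, where $u=q$ if $V\notin\mathbf Z$ and $u=r$ if $V\in\mathbf Z$. The sum of the absolute weights of $\nu_V$ is at most $4/\epsilon^2$.

Put $\kappa_V(\omega,\omega')=\int\theta_V(\omega)\theta_V(\omega')\,d\nu_V$. This kernel is symmetric and has two properties.

- **(K0)** If neither $\omega$ nor $\omega'$ triggers $V$, then $\kappa_V=0$. Indeed, the integrand does not involve the triggering rows, and $\sigma$ has mass zero.
- **(K1)** If $\omega$ triggers $V$ and $\omega'$ does not, then $\kappa_V=(r_\pi-q_\pi)(\omega_V)\,u_{\pi'}(\omega'_V)$. Here $\pi,\pi'$ are the values of $\mathrm{pa}(V)$ in $\omega,\omega'$.

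Nothing is needed about the case where both configurations trigger $V$.

Let $S$ be the integral of $F$ against the product of the measures $\nu_V$. Then

$$S=\sum_{\omega,\omega'}\big(f(\omega)-f(\omega')\big)\big(g(\omega)-g(\omega')\big)\prod_{V\in\mathbf R}\kappa_V(\omega,\omega')\prod_{V\notin\mathbf R}\theta_V(\omega)\theta_V(\omega'). \tag{A.2}$$

*Step 4: The surviving terms.* Consider a nonzero term of (A.2). Each of $X$ and $Y$ is on in exactly one of $\omega,\omega'$. By (K0), each receiver is triggered in at least one of them, so each arc of $T$ signals in at least one of them. Two facts follow.

- Each source is on in exactly one configuration. A source is $X$, or $Y$, or a fork, and both arcs of a fork must signal somewhere.
- Each receiver outside $\mathbf Z$ is on in at least one configuration. Such a receiver is $X$, or $Y$, or has an outgoing arc in $T$.

We show by induction in topological order that each arc of $T$ signals in *exactly* one configuration. For arcs that leave sources, this is the first fact.

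Let $V$ be a receiver whose incoming arcs have the property. Since $V$ is triggered at least once, these arcs all signal in the same configuration, say $\omega$. So $\omega$ triggers $V$ and $\omega'$ does not, and (K1) applies.

If $V\notin\mathbf Z$, then $q_{\pi'}(a_V)=0$ forces $V$ to be off in $\omega'$. By the second fact, $V$ is on in $\omega$. Its outgoing arc, if any, thus signals only in $\omega$. If $V\in\mathbf Z$, it has no outgoing arc in $T$. This completes the induction, and it shows that

$$\kappa_V=\begin{cases} r_\pi(a_V)\,q_{\pi'}(\omega'_V) & \text{if } V\notin\mathbf Z,\\ r_\pi(a_V)\,r_{\pi'}(a_V) & \text{if } V\in\mathbf Z.\end{cases} \tag{A.3}$$

*Step 5: Evaluating $S$.* Color each arc of $T$ by the configuration in which it signals. Arcs that meet at a receiver have the same color, and the two arcs at a fork have different colors. As $T$ is a tree, exactly one coloring satisfies these rules, up to exchange of the colors $1$ and $2$. Fix this coloring.

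Let $\Omega_j$ be the set of configurations in which exactly the arcs of color $j$ signal, and in which a receiver outside $\mathbf Z$ is on exactly when its arcs have color $j$. These conditions prescribe consistently which nodes of $T\setminus\mathbf Z$ are on. The prescriptions for $j=1$ and $j=2$ are complementary.

By Step 4, nonzero terms come only from $\Omega_1\times\Omega_2$ and $\Omega_2\times\Omega_1$. Conversely, (K1) gives (A.3) for every pair in these two sets, with the roles of $\omega,\omega'$ at $V$ determined by the color. On these pairs, the product of the two differences in (A.2) is a constant, equal to $1$ or $-1$. Therefore

$$|S|=2\,m_1m_2,\qquad m_j=\sum_{\omega\in\Omega_j}\ \prod_{V\notin\mathbf R}\theta_V(\omega)\prod_{V\in\mathbf R,\ \text{on}}r_V(\omega)\prod_{V\in\mathbf R,\ \text{off}}q_V(\omega). \tag{A.4}$$

Here $r_V(\omega)$ and $q_V(\omega)$ are the entries of the tables $r$ and $q$ of $V$ at $\omega$.

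*Step 6: The bound.* Let $\mathbf N$ consist of the nodes of $T$ and their children in $G$. Factors of variables outside $\mathbf N$ do not involve $T$. Let $\Gamma>0$ be the sum of the product of these factors, over the values of the variables outside $T$ that agree with $\mathbf z$.

For any tables at the receivers, $P_\theta(\mathbf z)\le\Gamma$. To see this, bound the factors of $\mathbf N\setminus T$ by one, and then sum out $T$ in reverse topological order.

Also $m_j\ge\eta^N\Gamma$. To see this, fix the values outside $T$, and give each source one value allowed in $\Omega_j$. Bound every factor of $\mathbf N$, other than the $q$-factors, from below by $\eta$. The $q$-factors sum to one over the off values of their variables, again in reverse topological order, because $q_{V,\pi}(a_V)=0$.

Let $D$ be the maximum of the left side of (1) over the vertex choices at the receivers. By (A.1), (A.4) and the bound on the weights of $\nu_V$,

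$$2\eta^{2N}\Gamma^2\le|S|\le(4/\epsilon^2)^m\cdot2\Gamma^2D.$$

This proves (a).

*Step 7: Counting.* Keep the tables outside $\mathbf R$ fixed. By (a), $F$ is a nonzero function of the vertices chosen at the rows of the receivers. It is a sum of terms that each involve at most $2m$ of these rows.

Distinguish one vertex in each row. Expand $F$ in the basis of products of indicators of non-distinguished vertices, with at most one indicator per row. Take a product with nonzero coefficient whose set $J$ of rows is maximal; then $|J|\le2m$.

Fixing the rows outside $J$ in any way leaves that coefficient unchanged. So $F$ is nonzero for at least one of the at most $k^{2m}$ choices on $J$. Averaging over all other rows and applying Lemma 3 proves (b).

**PROOF (Theorem 6).** (a) This is the argument of [4]. Each extreme point is a Bayesian network on $G$, so d-separation implies strong independence. Under positivity, $K(\mathbf X|\mathbf y,\mathbf z)$ and $K(\mathbf X|\mathbf z)$ are the convex hulls of the corresponding conditionals of the extreme points. Strong independence makes these conditionals equal. The same holds with $\mathbf X$ and $\mathbf Y$ exchanged.

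(b) Suppose $X\in\mathbf X$ and $Y\in\mathbf Y$ are d-connected given $\mathbf Z$ in $G^\circ$. Lemma 9 gives a connecting tree in $G^\circ$. Its receivers are nondegenerate, hence $\epsilon$-nondegenerate for a common $\epsilon$. By Theorem 10 and Lemma 3, $X$ and $Y$ are dependent given $\mathbf Z$ at some extreme point. So are $\mathbf X$ and $\mathbf Y$.

(c) Let $\mathbf I$ be the prescribed set of nondegenerate variables. By Meek's theorem, there are positive tables faithful to $G$. Outside $\mathbf I$, use their rows as singleton local sets. In $\mathbf I$, use small full-dimensional simplices that have these rows as vertices. The faithful measure is an extreme point by Lemma 3, so strong independence coincides with d-separation in $G$.

For the second network, give each variable outside $\mathbf I$ the uniform density in every row. Every extreme point then factorizes according to $G^\circ$. Together with (b), this shows that strong independence coincides with d-separation in $G^\circ$.

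**PROOF (Corollary 7).** Here $G^\circ=G$, so the first two statements are equivalent. The extreme points of a face are extreme points of $K$, so the argument for Theorem 6(a) shows that the second statement implies the third. Conversely, each extreme point is a face. For a single positive measure, Walley's independence is stochastic independence.

**PROOF (Lemma 11).** Let $\mathbf U$ consist of $\mathbf X$ and all variables reached from $\mathbf X$ by directed paths that avoid $\mathbf Z$. Let $\mathbf W$ be the variables outside $\mathbf U\cup\mathbf Z$. Then $\mathbf Y\subseteq\mathbf W$, and every child of a variable in $\mathbf U$ lies in $\mathbf U\cup\mathbf Z$.

Fix $\mathbf z$. The density $P_\theta(\mathbf U|\mathbf w,\mathbf z)$ is proportional to the product of the factors of $\mathbf U$ and of its children. The value $\mathbf w$ only determines which rows are used in these factors. As the network is constant, the set

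$$\mathcal C=\{P_\theta(\mathbf X|\mathbf w,\mathbf z):\theta\text{ a selection}\}$$

does not depend on $\mathbf w$. Moreover, each member of $\mathcal C$ is attained for all $\mathbf w$ at once, by a selection whose rows depend only on the parents in $\mathbf U$.

Hence both $K(\mathbf X|\mathbf y,\mathbf z)$ and $K(\mathbf X|\mathbf z)$ contain $\mathcal C$. Every member of either set is a mixture of members of $\mathcal C$. So both equal the convex hull of $\mathcal C$.

**PROOF (Theorem 14).** Write $X=V_0$ and $Y=V_k$, and let $f$ be the indicator of one value of $X$. For $\mathbf C\subseteq\mathbf Z$ and a value $\mathbf c$, put $\mu(\mathbf c)=\max_\theta E_\theta[f|\mathbf c]$. This is the upper expectation in the strong extension, and $\mu(\mathbf c)<1$ by positivity. Call $\theta$ *$\mathbf c$-optimal* if it attains the maximum.

For $V\notin\mathbf C$, let $\Phi(V,\mathbf C)$ be the statement

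$$E_\theta[f|V=b,\mathbf c]=\mu(\mathbf c)\quad\text{for all } \mathbf c,\text{ all } b,\text{ and all }\mathbf c\text{-optimal }\theta .$$

The statement $\Phi(X,\mathbf C)$ is false for every $\mathbf C$. We assume that $\mathbf Y$ is irrelevant to $\mathbf X$ given $\mathbf Z$ and derive such a statement.

*Step 1: $\Phi(V_{k-1},\mathbf Z)$ holds.* Fix $\mathbf z$ and write $\mu=\mu(\mathbf z)$. For each value $b$ of $Y$, define

$$h_b(\theta)=E_\theta\big[(f-\mu)I_{\{Y=b,\,\mathbf z\}}\big].$$

Irrelevance, summed over the other variables in $\mathbf Y$, gives $h_b(\theta)\le0$ for every selection. Let $\theta$ be $\mathbf z$-optimal. Then the numbers $h_b(\theta)$ sum to zero, so they all vanish.

Write $h_b(\theta)=\sum_\pi\theta_Y(b|\pi)\gamma(\pi,b)$, where $\pi$ ranges over the values of $\mathrm{pa}(Y)$ that agree with $\mathbf z$. The coefficient $\gamma(\pi,b)$ does not involve the table of $Y$, and it has the sign of $E_\theta[f|\pi,b,\mathbf z]-\mu$. This difference equals $E_\theta[f|\pi,\mathbf z]-\mu$, either because $X\in\mathrm{pa}(Y)$ or by the first condition of Definition 13. So the sign does not depend on $b$.

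Suppose the sign is nonzero for some $\pi$. Replace that row by another density in $K(Y|\pi)$. Some entry increases and some entry decreases, so some $h_b$ becomes positive. This is impossible. Thus $E_\theta[f|\pi,\mathbf z]=\mu$ for all $\pi$. Averaging over the other parents gives $\Phi(V_{k-1},\mathbf Z)$.

*Step 2: Removing evidence.* Suppose that $\Phi(V,\mathbf C_0\cup\mathbf C_1)$ holds, where $\mathbf C_0$ and $\mathbf C_1$ are disjoint, and that $\{V\}\cup\mathbf C_0$ d-separates $X$ from $\mathbf C_1$. We claim that $\Phi(V,\mathbf C_0)$ holds.

If $\theta$ is $(\mathbf c_0,\mathbf c_1)$-optimal, then for all $b$,

$$E_\theta[f|V=b,\mathbf c_0]=E_\theta[f|V=b,\mathbf c_0,\mathbf c_1]=\mu(\mathbf c_0,\mathbf c_1). \tag{A.5}$$

Averaging over $b$ gives $\mu(\mathbf c_0,\mathbf c_1)\le\mu(\mathbf c_0)$, for every $\mathbf c_1$.

Now let $\theta$ be $\mathbf c_0$-optimal. The number $\mu(\mathbf c_0)$ is an average, with positive weights, of the numbers

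$$E_\theta[f|\mathbf c_0,\mathbf c_1]\le\mu(\mathbf c_0,\mathbf c_1)\le\mu(\mathbf c_0).$$

All these inequalities must be equalities. So $\theta$ is also $(\mathbf c_0,\mathbf c_1)$-optimal, and (A.5) proves the claim.

*Step 3: Moving to a parent.* Suppose that $\Phi(V_j,\mathbf C)$ holds, where $j\ge1$ and $\mathbf C$ contains no descendant of $V_j$. We claim that $\Phi(V_{j-1},\mathbf C)$ holds.

The table of $V_j$ does not affect the joint distribution of $X$, $\mathbf C$ and $\mathrm{pa}(V_j)$. A $\mathbf c$-optimal selection therefore stays optimal when this table is changed. Consequently, for every admissible table of $V_j$ and every $b$,

$$\sum_\pi\theta_{V_j}(b|\pi)\,E_\theta\big[(f-\mu(\mathbf c))I_{\{\pi,\,\mathbf c\}}\big]=0 .$$

No local set of $V_j$ is a singleton, so changing one row at a time shows that each expectation in the sum is zero. Summing over the other parents proves the claim.

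*Step 4: Conclusion.* Start from Step 1, and treat $j=k-1,\dots,1$ in turn. Step 2 and the second condition of Definition 13 give $\Phi(V_j,\mathbf Z\setminus\mathrm{de}(V_j))$. Step 3 then gives $\Phi(V_{j-1},\mathbf Z\setminus\mathrm{de}(V_j))$. The next use of Step 2 is legitimate because $\mathrm{de}(V_j)\subseteq\mathrm{de}(V_{j-1})$. The process ends with $\Phi(X,\mathbf C)$ for some $\mathbf C$, a contradiction.

**PROOF (Corollary 15).** If d-separation holds, apply Theorem 6(a). If it fails, take positive faithful tables, for which $P(\mathbf X|\mathbf y,\mathbf z)\ne P(\mathbf X|\mathbf z)$ for some $\mathbf y,\mathbf z$. Sufficiently small full-dimensional local sets around these tables violate irrelevance, by continuity. This proves the first item.

If every directed path from $\mathbf X$ to $\mathbf Y$ meets $\mathbf Z$, Lemma 11 supplies a network in which irrelevance holds. Otherwise take a shortest directed path from $\mathbf X$ to $\mathbf Y$ that avoids $\mathbf Z$. By Theorem 14, it suffices to show that this path is uncompensated. This is immediate for a single arc, so assume that $k\ge2$; then $X\notin\mathrm{pa}(Y)$.

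- In a polytree, the only trail from $X$ to a descendant of $V_j$ passes through $V_j$ as a non-collider. This gives both conditions of Definition 13.
- If $\mathbf Z$ is ancestral, no node of the path has a descendant in $\mathbf Z$. The second condition is trivial. The first holds because $X$ and $\mathbf Z$ are nondescendants of $Y$.
- If $\mathbf X\cup\mathbf Y\cup\mathbf Z$ is ancestral, the path lies in $\mathbf X\cup\mathbf Y$. It then contains an arc from $\mathbf X$ to $\mathbf Y$, so the case $k\ge2$ does not occur.

**PROOF (Theorem 17).** Suppose every component is a clique chain. By Theorem 6(a), only the converse direction needs proof.

Let $X$ and $Y$ be d-connected given $\mathbf Z$, with $X$ listed before $Y$ in their component. Any trail from a node before a joint to a node after it passes through the joint as a non-collider. Hence no joint strictly between $X$ and $Y$ is in $\mathbf Z$.

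The directed path from $X$ to $Y$ through all these joints is uncompensated. If it is not a single arc, its last joint is a parent of $Y$ and separates $X$ from $Y$, and each of its joints separates $X$ from all later nodes. By Theorem 14, no collections containing $X$ and $Y$ respectively are independent given $\mathbf Z$.

Conversely, suppose the first statement holds for all binary networks on $G$.

*Nonadjacent nodes have no common child and no common parent.* If nonadjacent $X$ and $Y$ have a common child, condition on all other variables. If they have a common parent $H$, condition on all variables other than $X$, $Y$ and $H$. In both cases $X$ and $Y$ are d-connected, but every directed path between them meets the conditioning set. By Lemma 11 they are independent in a constant nondegenerate network, a contradiction.

*Each component is linearly ordered.* The argument is the familiar one for locally semicomplete digraphs [1]. A shortest trail has no collider and no fork, so it is a directed path. Thus ancestry orders the component as $V_1,\dots,V_n$, with $V_i\to V_{i+1}$ for all $i<n$.

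If $V_i\to V_j$ and $j>i+1$, the previous paragraph gives $V_{i+1}\to V_j$ and $V_i\to V_{j-1}$. So every arc spans an interval of indices whose nodes form a complete subgraph. Let $[s_1,t_1],[s_2,t_2],\dots$ be the maximal such intervals, in increasing order. Then $s_{l+1}\le t_l$. If equality always holds, the component is a clique chain with joints $V_{s_2},V_{s_3},\dots$

*Consecutive maximal intervals cannot share two nodes.* Suppose that $s_{l+1}<t_l$. Put $X=V_{s_{l+1}-1}$ and $Y=V_{t_l+1}$. By maximality, $X$ and $Y$ are not adjacent. There are at least two nodes between them, and each is a child of $X$ and a parent of $Y$. Call the first two $H$ and $M$.

Give $H$ and $M$ the intervals of Example 12, regardless of the values of any additional parents. Give every other row in the network the interval $[0.4,0.6]$. Let $\mathbf Z$ contain all predecessors of $Y$ in the component except $X$ and $H$. The trail $X\to H\to Y$ is active.

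The set $K(Y|\mathbf z)$ is the interval $[0.4,0.6]$, and it remains so when $X$ is also observed. So $X$ is irrelevant to $Y$ given $\mathbf Z$.

The posterior odds of $X$ are its local odds times a likelihood ratio of the form (2), or its analogue for $m^c$. This ratio has one extra factor in each term for every other node between $X$ and $Y$. Those nodes are children of $X$, so their rows in the numerator and denominator are chosen separately. At the maximum, all their factors are $0.6$ in the numerator and $0.4$ in the denominator, and at the minimum the reverse holds. They therefore multiply the two bounds by constants.

As in Example 12, the bounds do not depend on $t$ and $t'$, which are the only quantities affected by observing $Y$. So $Y$ is irrelevant to $X$ given $\mathbf Z$. Thus $X$ and $Y$ are independent but d-connected, a contradiction.
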